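# Generalized Nash equilibria under an affine Minty condition: global convergence and polynomial complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** A generalized Nash game can be written as a quasi-variational inequality on a closed convex set $X\subseteq\mathbb R^n$. The projection-like methods of Zhang, Qu and Xiu, and their successors, require one point $x^*$ that is a Minty solution for every position of the moving feasible set. We replace the field $x-x^*$ in a penalized Minty inequality by an unknown affine map $Ax-b$ such that $x\mapsto x-(Ax-b)$ sends $X$ into itself. If the data are continuous and the eigenvalues of $A$ have positive real parts, we give a method whose whole sequence converges to a solution. If $X$ is compact, the data are Lipschitz and $A$ has rank at least $n-d$, we give a randomized method for computing an $\varepsilon$-solution in exact real arithmetic. For $d\le1$, its number of evaluations, projections and convex quadratic programs is polynomial in $n$, $\log(1/\varepsilon)$ and the logarithms of the Lipschitz constant and of a known condition bound for $A$. For fixed $d\ge2$, an extra factor of order $\varepsilon^{1-d}$ appears, and this exponent is optimal.

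**Keywords** Generalized Nash equilibrium · Quasi-variational inequality · Minty condition · Projection-like method · Complexity

## 1 Introduction

In a noncooperative game, each player minimizes a cost that depends on the decisions of all players. In many economic models the rivals also determine which decisions are available. The resulting equilibrium concept goes back to Arrow and Debreu [2] and is now called the generalized Nash equilibrium (GNE); see the survey [9].

When the players' problems are convex, the GNE are the solutions of a quasi-variational inequality (QVI) with a mapping $F$ and a moving feasible set $K(x)$ [11]. The general problem is PPAD-complete [12], so efficient methods are to be expected only under structural assumptions. One approach asks for a strongly monotone $F$ and a slowly moving $K$ [16]. We are concerned with a second approach, due to Zhang, Qu and Xiu [25]. They assume that $F$ is pseudo monotone, that $K$ is continuous, and that one point solves the variational inequality on *every* set $K(x)$. They prove that the accumulation points of their methods solve the QVI, and they obtain convergence of the whole sequence under strict monotonicity.

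This result was extended to quasi-equilibrium problems in [5, 21]. Van et al. [22] removed monotonicity by assuming a solution of the dual, or Minty, problem, as Ye and He [23] had done for a fixed feasible set. For a fixed set, Anagnostides et al. [1] gave a polynomial-time algorithm under the Minty condition and a weak variant of it. Soleymani et al. [20] gave a counterpart for resolvent oracles. All these results rest on a single point against which every cut is tested. For a QVI, that point has to be feasible whatever the rivals do. This fails even in the first numerical example of [25].

The purpose of this paper is to dispense with such a point. We test the cuts against an unknown affine map $a(x)=Ax-b$, which we call a *Minty map* (Definition 3.1). The classical case is $a(x)=x-x^*$. Our results are as follows.

1. If $F$ and $K$ are continuous and there is a Minty map whose eigenvalues have positive real parts, then the whole sequence of Algorithm 1 converges to a solution (Theorem 4.1). This hypothesis is strictly weaker than that of [25], and than the dual condition that has replaced it.
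2. Let $X$ be compact, let the data be Lipschitz, and suppose there is a Minty map of rank at least $n-d$ with a known condition bound $\kappa$. For $d\le1$, Algorithm 2 finds an $\varepsilon$-solution with $\mathrm{poly}(n,\log\kappa,\log(L/\varepsilon))$ basic operations, where $L$ is the Lipschitz constant. For fixed $d\ge2$, the bound is multiplied by $(L/\varepsilon)^{d-1}$ (Theorem 5.1). The algorithm knows neither the map nor its kernel.
3. The exponent $d-1$ cannot be lowered (Theorem 5.2).

The zero map is always a Minty map, so the parameter $d$ interpolates between the setting of [25], where $d=0$, and arbitrary QVIs, where $d=n$. To our knowledge the polynomial bound is new even when $K$ is constant and $d=0$. Unlike [1], we use randomization and exact real arithmetic, and we make no claim about bit complexity.

Several of our tools are borrowed. Minty maps resemble the dual vectors of Myerson's reduction of finite games [15]. Searching over maps and querying their fixed points is the device of Gordon et al. [10]. Lemma 5.1(b) adapts the semi-separation argument of Daskalakis et al. [8], which was applied to expected variational inequalities in [24]. Those methods produce distributions over points, whereas we need a single point. Cuts with a margin are the key idea of [1], and retaining all cuts follows [22, 23].

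The main new difficulty is that the zero map satisfies every cut, so a search over maps can collapse onto it. We prevent this by keeping the trial map of large rank, using a quantitative form of the random evaluation idea of Lovász [14]. We then obtain a cut with a margin from a problem of dimension $d$ only.

Section 2 recalls the QVI formulation. Section 3 introduces Minty maps and relates them to the earlier assumptions. Section 4 presents the first algorithm and proves its convergence. Section 5 presents the second algorithm and the complexity bounds. Section 6 gives examples.

## 2 QVI formulation

Consider $m$ players with nonempty closed convex strategy sets $X^i\subseteq\mathbb R^{n_i}$. Put $X=\prod_iX^i\subseteq\mathbb R^n$. Given the strategies $x^{-i}$ of the rivals, player $i$ minimizes a convex, continuously differentiable cost $u^i(\cdot,x^{-i})$ over a nonempty closed convex set $K^i(x^{-i})\subseteq X^i$. A GNE is a point at which all these problems are solved simultaneously. Define
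$$F(x)=(\nabla_{x^i}u^i(x))_{i=1}^m,\qquad K(x)=\prod_{i=1}^mK^i(x^{-i}).$$
Then $x$ is a GNE if and only if
$$x\in K(x),\qquad \langle F(x),y-x\rangle\ge0\quad\forall y\in K(x).\tag{1}$$

We shall not use the product structure. Throughout, $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:X\to\mathbb R^n$ is continuous. The mapping $K$ has nonempty closed convex values in $X$ and is continuous, that is, closed and lower semicontinuous.

## 3 Preliminaries

We write $P_\Omega$ for the projection onto a nonempty closed convex set $\Omega$.

**Lemma 3.1**

(a) *A point $w\in\Omega$ equals $P_\Omega(x)$ if and only if $\langle x-w,y-w\rangle\le0$ for all $y\in\Omega$. The map $P_\Omega$ is nonexpansive.*

(b) *The map $(x,y)\mapsto P_{K(x)}(y)$ is continuous on $X\times\mathbb R^n$.*

(c) *If $C_0\supseteq C_1\supseteq\cdots$ are closed convex sets with a common point, then $P_{C_k}(\theta)$ converges for every $\theta$.*

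*Proof* Part (a) is standard, and (b) follows from [18, Proposition 4.9] and nonexpansiveness. For (c), put $w_k=P_{C_k}(\theta)$. By (a),
$$\|w_{k'}-w_k\|^2\le\|w_{k'}-\theta\|^2-\|w_k-\theta\|^2\qquad(k'\ge k).$$
The sequence $\|w_k-\theta\|$ is nondecreasing and bounded, so $\{w_k\}$ is a Cauchy sequence. □

For $x\in X$ put
$$\pi(x)=P_{K(x)}(x),\qquad \rho(x)=\|x-\pi(x)\|,\qquad \nu(x)=\frac{x-\pi(x)}{\rho(x)},$$
with $\nu(x)=0$ when $\rho(x)=0$. Fix a continuous penalty parameter $\Lambda(x)>\|F(x)\|$, and define
$$G(x)=F(x)+\Lambda(x)\nu(x),$$
$$f(x,y)=\langle F(x),y-x\rangle+\Lambda(x)\big[\operatorname{dist}(y,K(x))-\rho(x)\big].$$
This is the usual exact distance penalty. The function $f$ is continuous. The field $G$ is bounded on bounded sets, and it equals $F$ at every $x$ with $x\in K(x)$.

**Lemma 3.2** *Let $x,y\in X$ and $p=P_{K(x)}(x-F(x))$.*

(a) $\langle G(x),y-x\rangle\le f(x,y)$.

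(b) *$f(x,p)\le0$, with equality if and only if $x$ solves (1).*

*Proof* We omit the argument $x$. By Lemma 3.1(a),
$$\operatorname{dist}(y,K(x))\ge\langle\nu,y-\pi\rangle=\langle\nu,y-x\rangle+\rho,$$
which gives (a). Applying the same lemma to $p$ and then to $\pi$,
$$\langle F,p-\pi\rangle\le\langle x-p,p-\pi\rangle=\langle x-\pi,p-\pi\rangle-\|p-\pi\|^2\le-\|p-\pi\|^2 .$$
Hence
$$f(x,p)\le-\|p-\pi\|^2-(\Lambda-\|F\|)\rho\le0.$$
If $f(x,p)=0$, then $p=\pi=x$, which is (1). Conversely, (1) gives $p=x$ and $f(x,p)=0$. □

We identify an affine map $a(x)=Ax-b$ of $\mathbb R^n$ with the point $(A,b)\in\mathbb R^D$, where $D=n(n+1)$, and we use the Euclidean norm there. The set
$$\mathcal E=\{a:\ x-a(x)\in X\ \ \forall x\in X\}$$
is closed and convex.

**Definition 3.1** A *Minty map* is a map $a\in\mathcal E$ such that
$$\langle G(x),a(x)\rangle\ge0\quad\forall x\in X.\tag{2}$$

Let $\eta(A)$ be the smallest real part of an eigenvalue of $A$. It is a continuous function of $A$. Section 4 uses the following assumption.

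**Assumption (M)** There is a Minty map $a^*=(A^*,b^*)$ with $\eta(A^*)>0$.

If $X$ is compact with nonempty interior, it suffices that $A^*$ be invertible. Indeed, $I-A^*$ then maps the convex body $X-X$ into itself, so its eigenvalues lie in the closed unit disc.

To compare with earlier work, put $S=\bigcap_{x\in X}K(x)$ and $\bar S=\bigcup_{x\in X}K(x)$. Assumption (H) of [25] requires that $F$ be pseudo monotone and that some $x^*\in S$ satisfy $\langle F(x^*),y-x^*\rangle\ge0$ on $\bar S$. It therefore implies the dual condition
$$\exists\,x^*\in S:\qquad\langle F(y),y-x^*\rangle\ge0\quad\forall y\in\bar S.\tag{3}$$
Any such $x^*$ solves (1): take $y$ on a segment in $K(x^*)$ that starts at $x^*$, and let $y\to x^*$.

**Lemma 3.3**

(a) *If $x-a(x)\in K(x)$ and $\langle F(x),a(x)\rangle\ge-\Lambda(x)\rho(x)$ for all $x\in X$, then $a$ is a Minty map.*

(b) *Suppose (3) holds. Replacing $F$ by the continuous mapping $F\circ\pi$ does not change the solutions of (1). For the new problem, $x-x^*$ is a Minty map for every choice of $\Lambda$.*

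(c) *Suppose (3) holds, $X$ is bounded and $F$ is $L$-Lipschitz. Then $x-x^*$ is a Minty map for $F$ itself whenever $\Lambda(x)\ge\|F(x)\|+L\operatorname{diam}X$.*

*Proof* For (a), Lemma 3.2(a) with $y=x-a(x)$ gives
$$\langle G(x),a(x)\rangle\ge\langle F(x),a(x)\rangle+\Lambda(x)\rho(x)\ge0.$$
For (b), note that $\pi(x)=x$ whenever $x\in K(x)$. Since $\pi(x)\in\bar S$, condition (3) gives
$$\langle F(\pi(x)),x-x^*\rangle\ge\langle F(\pi(x)),x-\pi(x)\rangle\ge-\|F(\pi(x))\|\rho(x),$$
and (a) applies. For (c), condition (3) gives
$$\langle F(x),x-x^*\rangle\ge\langle F(x),x-\pi(x)\rangle+\langle F(x)-F(\pi(x)),\pi(x)-x^*\rangle\ge-\Lambda(x)\rho(x),$$
and (a) applies again. □

Thus the earlier assumptions fall under the case $A^*=I$.

## 4 The first projection-like algorithm

The algorithm projects in the space of affine maps. Its iterates are the zeros of the projected maps.

**Algorithm 1**

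*Step 1* Choose $l,\mu\in(0,1)$ and a sequence $\{\theta_j\}_{j\ge1}$ that is dense in $\mathbb R^D$. Set $C_0=\mathcal E$, $j=1$ and $k=0$.

*Step 2* Let $a_k=(A_k,b_k)=P_{C_k}(\theta_j)$. If $\eta(A_k)<1/j$, increase $j$ by one and repeat this step.

*Step 3* Let $x_k=A_k^{-1}b_k$ and $p_k=P_{K(x_k)}(x_k-F(x_k))$. If $p_k=x_k$, stop. Otherwise put
$$z_k(t)=(A_k+tI)^{-1}(b_k+tp_k).$$
Let $t_k$ be the largest $t\in\{1,l,l^2,\dots\}$ such that
$$f(z_k(t),p_k)\le\mu f(x_k,p_k),\tag{4}$$
and set $z_k=z_k(t_k)$.

*Step 4* Set $C_{k+1}=\{a\in C_k:\langle G(z_k),a(z_k)\rangle\ge0\}$. Increase $k$ by one and go to Step 2.

We add three remarks.

(1) If the algorithm stops, then $x_k$ solves (1), by Lemma 3.1(a).

(2) The search follows a curve rather than a segment. The curve is chosen so that
$$a_k(z_k(t))=t\,(p_k-z_k(t)).\tag{5}$$
This identity turns a descent direction at $x_k$ into a cut that excludes $a_k$.

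(3) Independent Gaussian vectors $\theta_j$ are dense almost surely. For a polyhedral $X$, Step 2 is a quadratic program by Farkas' lemma; for a general $X$ it may be expensive. We claim no rate for this algorithm.

The next two lemmas show that the steps are well defined.

**Lemma 4.1** *Under Assumption (M), $a^*\in C_k$ for all $k$, and $j$ is increased only finitely many times during the whole run.*

*Proof* The first claim follows from (2). Choose $r>0$ such that $\eta(A)\ge\eta(A^*)/2$ whenever $\|a-a^*\|\le r$. By density there is an index $J\ge2/\eta(A^*)$ with $\|\theta_J-a^*\|\le r$. Nonexpansiveness gives $\|P_{C_k}(\theta_J)-a^*\|\le r$ for every $k$. Hence $j$ never exceeds $J$. □

**Lemma 4.2** *Let $a=(A,b)\in\mathcal E$, $\eta(A)>0$, $p\in X$ and $t\ge0$. Then $(A+tI)^{-1}(b+tp)\in X$. Consequently $x_k$ and $z_k(t)$ belong to $X$, and the search (4) is finite.*

*Proof* For small $\tau>0$, the map
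$$x\mapsto(1-\tau-\tau t)\,x+\tau\,(x-a(x))+\tau t\,p$$
sends $X$ into $X$. Its linear part $I-\tau(A+tI)$ has spectral radius less than one. Its iterates therefore converge to its fixed point $(A+tI)^{-1}(b+tp)$, which lies in the closed set $X$.

If $p_k\ne x_k$, then $f(x_k,p_k)<0$ by Lemma 3.2(b). Since $z_k(t)\to x_k$ as $t\to0$, inequality (4) holds for all small $t$. □

We can now prove convergence.

**Theorem 4.1** *Suppose Assumption (M) holds. Then Algorithm 1 either stops at a solution of (1) or generates a sequence $\{x_k\}$ that converges to a solution of (1).*

*Proof* Suppose the algorithm does not stop. By Lemma 4.1, $j$ is eventually constant. By Lemma 3.1(c), $a_k$ converges to some $\bar a=(\bar A,\bar b)$, and $\eta(\bar A)\ge1/j$. Hence
$$x_k\to\bar x=\bar A^{-1}\bar b\in X,\qquad p_k\to\bar p=P_{K(\bar x)}(\bar x-F(\bar x)).$$

Assume that $\bar x$ is not a solution. Then $\bar f=f(\bar x,\bar p)<0$ by Lemma 3.2(b). The matrices $(A_k+tI)^{-1}$ are bounded uniformly in $k$ and $t\in[0,1]$, and
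$$z_k(t)-x_k=t\,(A_k+tI)^{-1}(p_k-x_k).$$
So $\|z_k(t)-x_k\|\le ct$ for a constant $c$. By continuity of $f$, there is $t_0\in(0,1]$ such that, for all large $k$ and all $t\in(0,t_0]$,
$$f(z_k(t),p_k)\le\tfrac{1+\mu}{2}\,\bar f\le\mu f(x_k,p_k).$$
Thus $t_k\ge lt_0$ for large $k$. By (5), Lemma 3.2(a) and (4),
$$\langle G(z_k),a_k(z_k)\rangle=t_k\langle G(z_k),p_k-z_k\rangle\le t_k\,\mu f(x_k,p_k)\le\tfrac12\,lt_0\mu\bar f<0$$
for all large $k$.

On the other hand, $a_{k+1}\in C_{k+1}$ gives $\langle G(z_k),a_{k+1}(z_k)\rangle\ge0$. The sequences $\{z_k\}$ and $\{G(z_k)\}$ are bounded, and $a_{k+1}-a_k\to0$. The two inequalities are therefore incompatible for large $k$. □

By Lemma 3.3(b), Algorithm 1 applied to $F\circ\pi$ converges under (3), and hence under Assumption (H) of [25]. Neither strict monotonicity nor boundedness of $X$ is needed.

## 5 Another algorithm

We now bound the work needed to find an approximate solution, and we allow the Minty map to be singular. In this section $X$ is compact and $\Lambda$ is a positive constant with $\Lambda\ge2\max_X\|F\|$. After rescaling $x$ and $F$, we may assume that
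$$X\subseteq\{x:\|x\|\le1\},\qquad \|F(x)\|\le\tfrac12,\qquad \Lambda\equiv1 .$$
Then $\|G(x)\|\le3/2$. We measure accuracy by
$$\gamma(x)=\rho(x)+\max_{y\in K(x)}\langle F(x),x-y\rangle=-\min_{y\in K(x)}f(x,y).$$
Taking $y=\pi(x)$ shows that $\gamma(x)\ge\rho(x)/2$. So $\gamma$ vanishes exactly at the solutions of (1). We call $x$ an *$\varepsilon$-solution* if $\gamma(x)\le\varepsilon$. In that case
$$\operatorname{dist}(x,K(x))\le2\varepsilon,\qquad\langle F(x),y-x\rangle\ge-\varepsilon\quad\forall y\in K(x).$$

Let $s_1(A)\ge\dots\ge s_n(A)$ be the singular values of $A$, and put $s_0(A)=\infty$. Let $d\in\{0,\dots,n\}$ and $\kappa\ge1$ be given.

**Assumption (M$_d$)** There is a Minty map $a^*=(A^*,b^*)$ with $s_1(A^*)\le\kappa$ and $s_{n-d}(A^*)\ge1/\kappa$.

For $d=n$ this always holds, with $a^*=0$. In the setting of Lemma 3.3(c) it holds with $d=0$ and $\kappa=1$.

The algorithm also receives $\varepsilon\in(0,1]$ and a number $\delta\in(0,\varepsilon]$ such that
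$$|f(x,y)-f(x',y)|\le\varepsilon/4\qquad\text{for all }x,x',y\in X\text{ with }\|x-x'\|\le4\delta.\tag{6}$$
Suppose $F$ is $L$-Lipschitz and $K$ is $L$-Lipschitz in the Hausdorff metric, with $L\ge1$. Then $f(\cdot,y)$ is $6L$-Lipschitz, and we may take $\delta=\varepsilon/(100L)$. For Hölder data, $\delta$ can be taken proportional to a power of $\varepsilon$.

Define
$$R=4\sqrt n\,\kappa+1,\qquad\Theta=(128D^2\kappa R)^n,\qquad t=\frac{\delta}{3\Theta},\qquad\beta=\frac{t\varepsilon}{12}.$$
For $x\in X$ we have $\|a^*(x)\|\le2$, so $\|b^*\|\le\kappa+2$. It follows that $\|a^*\|\le R-1$.

A *cut at $a$* is a pair $(g,w)$ with $w\in X$ and $\|g\|\le3/2$ such that
$$\langle g,a^*(w)\rangle\ge0,\qquad\langle g,a(w)\rangle\le-\beta.\tag{7}$$

Let $a=(A,b)$ satisfy $s_{n-d}(A)\ge1/\Theta$. Let $W$ be a $d\times n$ matrix whose rows are orthonormal right singular vectors of $A$ for its $d$ smallest singular values. Splitting $v$ into its components in the row space and the kernel of $W$ gives
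$$\|v\|\le\|Wv\|+\Theta\|Av\|\qquad\forall v\in\mathbb R^n.\tag{8}$$
For $u\in\mathbb R^d$ we use the following procedure. When $d=0$, the terms containing $W$ and $u$ are absent.

**Probe at $u$**

(i) Let $z$ minimize $\|Wx-u\|^2+\Theta^2\|a(x)\|^2$ over $x\in X$.

(ii) Let $p=P_{K(z)}(z-4F(z)/\varepsilon)$. If $f(z,p)\ge-\varepsilon/2$, stop the whole algorithm and output $z$.

(iii) Let $q$ minimize $\|a(x)+t(x-p)\|^2$ over $x\in X$, and put $e=a(q)+t(q-p)$. If $\|e\|\ge\beta$, let $w$ minimize $\langle e,\cdot\rangle$ over $X$ and report the pair $(-e/\|e\|,w)$. Otherwise return $(z,p,q,e)$.

For $d\ge1$, let $N$ be the least power of two with $N\ge4\sqrt d/\delta$. Divide $U=[-2,2]^d$ into $N^d$ equal cubes, and triangulate them in the standard (Kuhn) way. Every simplex has diameter at most $\delta$.

**Algorithm 2**

*Step 1* Let $E\subset\mathbb R^D$ be the ball of radius $R$ centered at the origin.

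*Step 2* Let $E'$ be the ellipsoid $E$ shrunk about its center by the factor $1/(2D)$. Draw $a=(A,b)$ uniformly from $E'$ until $\|a\|>R$ or $s_{n-d}(A)\ge1/\Theta$. If $\|a\|>R$, put $\ell(a')=-\langle a,a'\rangle$ and go to Step 4.

*Step 3* If $d=0$, make one probe, index its results by $j=1$, and put $\lambda_1=1$. If $d\ge1$, use the bisection of Lemma 5.2 to find vertices $u_j$ of one simplex, with probe results $(z_j,p_j,q_j,e_j)$, and convex weights $\lambda_j$ such that
$$\sum_j\lambda_jWq_j=\sum_j\lambda_ju_j.\tag{9}$$
If a probe reports a pair $(g,w)$, abandon the search and use that pair. Otherwise put $\bar q=\sum_j\lambda_jq_j$ and $(g,w)=(G(\bar q),\bar q)$. Set $\ell(a')=\langle g,a'(w)\rangle$.

*Step 4* Replace $E$ by an ellipsoid containing $\{a'\in E:\ell(a')\ge\ell(a)\}$, using the shallow-cut update below. Go to Step 2.

The update is standard [3]. Choose coordinates $\xi$ in which $E$ is the unit ball and $\ell$ is a decreasing function of $\xi_1$ alone. Since $a\in E'$, the retained set lies in $\{\xi_1\le1/(2D)\}$. This part of the ball is contained in the ellipsoid with center $(-1/(2D+2),0,\dots,0)$, first semi-axis $(D+\frac12)/(D+1)$, and remaining semi-axes $((D^2-\frac14)/(D^2-1))^{1/2}$. The volume is thus multiplied by
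$$\frac{D+\frac12}{D+1}\left(\frac{D^2-\frac14}{D^2-1}\right)^{(D-1)/2}\le\exp\left(-\frac1{8(D+1)}\right).\tag{10}$$

The analysis of Algorithm 2 requires four lemmas. Assumption (M$_d$) and (6) are in force in all of them.

**Lemma 5.1**

(a) *If a probe outputs $z$, then $\gamma(z)\le\varepsilon$.*

(b) *If a probe reports a pair, then that pair is a cut at $a$.*

*Proof* The point $p$ minimizes $\langle F(z),y\rangle+\frac\varepsilon8\|y-z\|^2$ over $y\in K(z)$, and $\|y-z\|\le2$ there. Hence $f(z,p)\le-\gamma(z)+\varepsilon/2$, which proves (a).

For (b), the optimality condition for $q$ reads
$$\langle e,a(x)+t(x-p)\rangle\ge\|e\|^2\qquad\forall x\in X.$$
Take $x=w$. Since $p\in X$, we have $\langle e,w-p\rangle\le0$, so $\langle e,a(w)\rangle\ge\|e\|^2$. Since $w-a^*(w)\in X$, the choice of $w$ also gives $\langle e,a^*(w)\rangle\le0$. Dividing both inequalities by $-\|e\|$ yields (7). □

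The next lemma uses bisection guided by the topological degree, as in [6, 13].

**Lemma 5.2** *Let $d\ge1$. Unless a probe ends the search earlier, vertices and weights satisfying (9) can be found with $O_d(N^{d-1}\log N)$ probes.*

*Proof* At each vertex $u$ put $h(u)=u-Wq(u)$, where $q(u)$ is the point in part (iii) of the probe. Values are computed on demand and stored. Extend $h$ affinely over each simplex. Then (9) says that $h$ has a zero in the simplex.

We have $\|h(u)-u\|\le1$ on $U$, whereas $\|u\|\ge2$ on $\partial U$. So $h$ has degree one on $U$.

Suppose we hold a box, made of grid cubes, on which $h$ has odd degree. Halve a longest side, and probe all vertices on the boundaries of the two halves. If $h$ vanishes on a boundary simplex, we are done. Otherwise both degrees are defined and their sum is odd, and we keep the half of odd degree.

The parity of a degree is the parity of the number of boundary $(d-1)$-simplices whose images meet a generic ray from the origin. A random ray is generic almost surely. Thus one halving takes $O_d(N^{d-1})$ probes and tests, and the size of each test depends only on $d$.

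After $d\log_2N$ halvings the box is a single cube of nonzero degree. One of its $d!$ simplices contains a zero of $h$. □

**Lemma 5.3** *If no probe in Step 3 stops the algorithm or reports a pair, then $(G(\bar q),\bar q)$ is a cut at $a$.*

*Proof* Let $\bar p$, $\bar e$ and $\bar u$ be the averages of $p_j$, $e_j$ and $u_j$ with the weights $\lambda_j$. Since $a$ is affine,
$$a(\bar q)=t(\bar p-\bar q)+\bar e,\qquad\|\bar e\|\le\beta\le t.\tag{11}$$
In particular, $\Theta\|a(\bar q)\|\le3t\Theta=\delta$. By (9), $W\bar q=\bar u$, so $\|W\bar q-u_j\|\le\delta$ for each $j$.

The objective that defines $z_j$ is therefore at most $2\delta^2$ at the point $\bar q\in X$. Consequently
$$\|Wz_j-u_j\|+\Theta\|a(z_j)\|\le2\delta .$$
Applying (8) to $v=z_j-\bar q$ gives
$$\|z_j-\bar q\|\le\|Wz_j-u_j\|+\|u_j-W\bar q\|+\Theta\|a(z_j)\|+\Theta\|a(\bar q)\|\le4\delta.$$

No probe stopped the algorithm, so $f(z_j,p_j)<-\varepsilon/2$. By (6), $f(\bar q,p_j)\le-\varepsilon/4$. Now (11) and Lemma 3.2(a) give
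$$\langle G(\bar q),a(\bar q)\rangle\le t\sum_j\lambda_jf(\bar q,p_j)+\tfrac32\beta\le-\frac{t\varepsilon}4+\tfrac32\beta\le-\beta.$$
The other inequality in (7) is (2). □

It remains to find trial maps of large rank. We use the inequality of Brudnyi and Ganzburg [4]. If $B\subset\mathbb R^k$ is a convex body, $Z\subseteq B$ is measurable with $\operatorname{vol}Z=\lambda\operatorname{vol}B>0$, and $\varphi$ is a real polynomial of degree at most $r$, then
$$\sup_B|\varphi|\le(4k/\lambda)^r\sup_Z|\varphi|.\tag{12}$$

**Lemma 5.4** *If $a^*\in E$, each draw in Step 2 is accepted with probability at least $1/2$.*

*Proof* For $d=n$ every draw is accepted. Let $d<n$, and let $\varphi(a)$ be the sum of the squares of the minors of order $n-d$ of $A$. It is a polynomial of degree at most $2n$. By the Cauchy–Binet formula, it equals the elementary symmetric function of order $n-d$ of $s_1(A)^2,\dots,s_n(A)^2$. Hence $\varphi(a^*)\ge\kappa^{-2n}$.

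Apply (12) with $k=1$ and $\lambda=1/(2D)$ on each line through the center of $E$. This gives
$$\sup_E\varphi\le(8D)^{2n}\sup_{E'}\varphi.$$
Put $\tau=(64D^2\kappa)^{-2n}$. If $\varphi<\tau$ on more than half of the volume of $E'$, then (12) with $k=D$ gives $\sup_{E'}\varphi<(8D)^{2n}\tau$. This would imply $\varphi(a^*)<\kappa^{-2n}$, a contradiction. So $\varphi(a)\ge\tau$ with probability at least $1/2$.

On this event, either $\|a\|>R$, or
$$\tau\le\varphi(a)\le\binom ndR^{2(n-d-1)}s_{n-d}(A)^2\le(2R)^{2n}s_{n-d}(A)^2 .$$
In the second case $s_{n-d}(A)\ge1/\Theta$. □

By a *basic operation* we mean an evaluation of $F$, a projection onto some $K(x)$, or the exact minimization of a convex quadratic or linear function over $X$.

**Theorem 5.1** *Suppose Assumption (M$_d$) and (6) hold. Then, almost surely, Algorithm 2 outputs an $\varepsilon$-solution within*
$$T=1+8D(D+1)\ln\frac{108R\Theta}{\delta\varepsilon}=O\big(n^5\log(2n\kappa)+n^4\log(1/\delta)\big)$$
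*iterations. The number of basic operations is*
$$O(T)\quad\text{if }d=0,\qquad O_d\big(T\,\delta^{1-d}\log(2/\delta)\big)\quad\text{if }d\ge1 .$$
*In expectation, the remaining work consists of at most $2T$ singular value decompositions and a number of real arithmetic operations and random draws bounded by $\mathrm{poly}(n)$ times the displayed quantity.*

*In particular, for $L$-Lipschitz data the number of basic operations is polynomial in $n$, $\log\kappa$ and $\log(L/\varepsilon)$ when $d\le1$. For fixed $d\ge2$, it is at most such a polynomial times $(L/\varepsilon)^{d-1}$.*

*Proof* Let $B^*$ be the ball of radius $\beta/3$ centered at $a^*$. We claim that $B^*\subseteq E$ at all times. This holds initially, because $\|a^*\|\le R-1$.

If $\|a\|>R$ in Step 2, the retained half-space contains the whole initial ball. Otherwise, by Lemmas 5.1(b) and 5.3, Step 3 either stops the algorithm or supplies a cut $(g,w)$ at $a$. The linear functional $\ell(a')=\langle g,a'(w)\rangle$ has norm $\|g\|\sqrt{1+\|w\|^2}\le3$. By (7), every $a'\in B^*$ satisfies
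$$\ell(a')\ge\ell(a^*)-\beta\ge-\beta\ge\ell(a).$$
This proves the claim.

By Lemma 5.4, Step 2 therefore ends almost surely, after at most two draws on average. After $k$ completed iterations, (10) and the claim give
$$\left(\frac{\beta}{3R}\right)^D\le\exp\left(-\frac{k}{8(D+1)}\right).$$
Since $3R/\beta=108R\Theta/(\delta\varepsilon)$, it follows that $k\le T-1$. The algorithm must therefore stop within $T$ iterations, and its output is an $\varepsilon$-solution by Lemma 5.1(a).

The estimate of $T$ follows from $\ln\Theta=O(n\log(2n\kappa))$ and $\delta\le\varepsilon$. Each probe, and each evaluation of $G$, uses a bounded number of basic operations. The remaining counts follow from Lemma 5.2 and $N\le8\sqrt d/\delta$. For Lipschitz data, take $\delta=\varepsilon/(100L)$. □

The power of $\varepsilon$ is best possible. This is a consequence of the following theorem of Chen and Teng [7]. Fix $d\ge2$, and consider functions $\phi$ from the grid $\{0,\dots,N\}^d$ to the set consisting of zero and the signed coordinate vectors. Assume that $v+\phi(v)$ always lies in the grid, and that no two vertices of one cell carry opposite nonzero vectors. Then every bounded-error randomized algorithm for finding a zero of $\phi$ needs $\Omega(N^{d-1})$ queries in the worst case.

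**Theorem 5.2** *Fix $d\ge2$. There is a constant $L=L(d)$ such that every bounded-error randomized algorithm for finding $\varepsilon$-solutions of $L$-Lipschitz problems satisfying (M$_d$) needs $\Omega(\varepsilon^{1-d})$ evaluations of $F$ in the worst case.*

*Proof* Let $n=d$, so that (M$_d$) holds, and let $K\equiv X$ be the unit ball. Rescale the grid onto the cube $Q=[-1/(4\sqrt d),1/(4\sqrt d)]^d$. Let $\psi$ be the multilinear interpolant of $\phi$, and define
$$F(x)=\tfrac14\big(x-P_Q(x)-\psi(P_Q(x))/N\big).$$
Then $\|F\|\le1/2$, and the Lipschitz constant of $F$ is bounded in terms of $d$. One evaluation of $F$ costs at most $2^d$ queries to $\phi$.

The boundary condition on $\phi$ gives $\langle x-P_Q(x),\psi(P_Q(x))\rangle\le0$. If $\|x\|>1/2$, it follows that
$$\gamma(x)\ge\langle F(x),x-P_Q(x)\rangle\ge1/64.$$
Now let $\|x\|\le1/2$, and suppose $P_Q(x)$ lies in a cell with no zero vertex. On that cell $\psi$ has $\ell_1$-norm one, so
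$$\gamma(x)\ge\|F(x)\|/2\ge1/(8N\sqrt d).$$
Thus, for $\varepsilon<\min\{1/64,\,1/(8N\sqrt d)\}$, every $\varepsilon$-solution locates a cell containing a zero of $\phi$. Taking $N$ of order $1/\varepsilon$ completes the proof. □

## 6 Examples

The following examples show that the new assumptions are strictly weaker than the earlier ones. They are analytical; we report no numerical experiments.

**Example 1** Consider the first example of [25], which is due to Harker [11]. Two players choose numbers in $[0,10]$ subject to $x^1+x^2\le15$. The mapping $F$ is monotone and vanishes at $x^*=(5,9)$. The other equilibria form the segment from $(9,6)$ to $(10,5)$. None of them lies in $S=[0,5]^2$, so both (H) and (3) fail.

At an infeasible point, $\nu(x)=(1,1)/\sqrt2$ and $\langle\nu(x),x-x^*\rangle>0$. Hence $x-x^*$ is a Minty map, and both algorithms apply.

**Example 2** Coupling constraints may be active and need not be shared. Let $\sigma(x)=x^*+M(x-x^*)$, and suppose that for all $x\in X$,
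$$\sigma(x)\in K(x)\subseteq\{y:\langle F(x^*),y-\sigma(x)\rangle\ge0\},$$
$$\langle F(x)-F(x^*),(I-M)(x-x^*)\rangle\ge0.$$
The second condition is a monotonicity of $F$ relative to $I-M$, of the kind used for general variational inequalities [17]. For $a(x)=x-\sigma(x)$ we obtain
$$\langle F(x),a(x)\rangle\ge\langle F(x^*),x-\pi(x)\rangle\ge-\|F(x^*)\|\rho(x).$$
By Lemma 3.3(a), $a$ is a Minty map when $\Lambda\ge\|F(x^*)\|$. The case $M=0$ is the setting of [25] with $F$ monotone at $x^*$. The matrix $M$ need not be known or small.

For instance, take $X=[-1,1]^2$, $K^1(x^2)=[-1,x^2]$, $K^2(x^1)=[-1,-x^1]$ and $u^i=-x^i$. Then $\sigma(x)=(x^2,-x^1)$ is the best response, and its iteration cycles. The only GNE is the origin, while $S=\{(-1,-1)\}$. So (3) fails, but (M) holds.

**Example 3** Let $K\equiv X$, and let $A$ be invertible with zero $x^*$ for the map $a$. Condition (2) says that $x^*$ is a Minty solution for $A^\top F$. Diagonal matrices $A$ cover games that are monotone after an unknown weighting of the players, as in Rosen [19].

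For a nondiagonal case, let $X$ be the unit disc, let $J$ be the rotation by $\pi/2$, and put
$$F(x)=-\|x\|^2(x+2Jx).$$
The only solution is the origin, and $\langle F(x),x\rangle=-\|x\|^4$. So there is no Minty solution, and the weak Minty inequality $\langle F(x),x\rangle\ge-c\|F(x)\|^2$ fails for every $c$. However, $\langle F(x),x-Jx\rangle=\|x\|^4$. Thus $x-Jx$ is an invertible Minty map.

**Example 4** Let $K\equiv X=Y\times V$ with $V\subset\mathbb R^d$, and write $F=(F^y,F^v)$. Suppose that
$$\langle F^y(y,v),y-\chi(v)\rangle\ge0\qquad\forall (y,v)\in X$$
for some affine map $\chi:V\to Y$. The component $F^v$ is an arbitrary continuous mapping. Then $a(y,v)=(y-\chi(v),0)$ is a Minty map of rank $n-d$, and Theorem 5.1 applies when $X$ is compact. It continues to apply after an unknown orthogonal change of coordinates has hidden the splitting.
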